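\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linktocpage=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{exa}{Example}

\newcommand{\clr}{\operatorname{clr}}
\newcommand{\sfm}{\operatorname{sfm}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The price of a fixed ranking:\\ {\Large Exact rates for the cross-entropy diffusion on the Aitchison simplex}}
\author{Claude}
\date{Autonomous unpublished manuscript}
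\maketitle

\begin{abstract}
We study the stochastic replicator equation that coincides with the Langevin dynamic of cross-entropy on the Aitchison simplex. Its equilibrium is a Dirichlet law $\Dir_\alpha$. For types with equal equilibrium shares, we compute the exact exponential rate of the probability that their order of abundance never changes, and we identify the limiting occupation measure on this event. If all $n$ types have equal shares and keep their order, the limit is a fixed-trace complex Wishart law carried by the first $k$ types, where $k\le n$ is the largest integer with $k(k-1)<\sum_i\alpha_i$. We also prove, for every $\alpha$, a Poincar\'e inequality whose constant depends only on $n$ and $\min_i\alpha_i$, and we determine exactly when this constant is optimal.
\end{abstract}

\tableofcontents

\section{Introduction and outline}

In a population that is held near an equilibrium by selection and shaken by environmental noise, types of comparable abundance keep overtaking each other. How unlikely is it that they fail to do so for a long time, and what does the population look like when this happens? We show that both questions have explicit answers for types with equal equilibrium shares, in a class of games singled out by the Aitchison geometry.

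Let $n\ge2$, let $\Delta$ be the open unit simplex in $\R^n$, and let $A$ be a payoff matrix. The stochastic replicator equation of Fudenberg and Harris \cite{FH} with equal noise intensities is
\begin{equation}\label{eq:rep}
dY_t=\big(\diag(Y_t)-Y_t\otimes Y_t\big)\big(AY_t\,dt+\sqrt2\circ dB_t\big),
\end{equation}
where $B$ is a standard Brownian motion in $\R^n$. Lehmann \cite{Le} recognized the noise in \eqref{eq:rep} as Brownian motion for the Aitchison geometry. He also showed that the dynamic is non-expansive in this geometry exactly for the matrices
\begin{equation}\label{eq:A}
A=-\lambda\id+u\otimes\one+\one\otimes v,\qquad \lambda\ge0,\quad u,v\in\R^n.
\end{equation}
\emph{Throughout, we assume that $A$ has the form \eqref{eq:A} with $\lambda>0$ and has an interior Nash equilibrium $p^*$.} We set $\alpha=\lambda p^*$, so that $|\alpha|:=\sum_i\alpha_i=\lambda$. Then $Y$ is the Langevin dynamic of the cross-entropy $-\sum_i\alpha_i\ln p_i$, and its equilibrium is the Dirichlet law $\Dir_\alpha$ \cite{HI,Le}. Every $\alpha\in\R^n_{>0}$ arises in this way.

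\medskip
Our main result is easiest to describe for $A=-\lambda\id$. Start from $Y_0^1>\dots>Y_0^n$ and let $\tau$ be the time of the first tie. Let $k\le n$ be the largest integer with $k(k-1)<\lambda$. Then
\begin{equation}\label{eq:kappasym}
-\lim_{T\to\infty}\frac1T\ln\mathbb P(\tau>T)=\frac{\lambda^2}{4}\Big(\frac1k-\frac1n\Big)+\frac{\lambda(k-1)}2-\frac{k(k^2-1)}{12}.
\end{equation}
Given $\tau>T$, the occupation measure of $Y$ on $[0,T]$ converges to the law on the face $p_{k+1}=\dots=p_n=0$ with density proportional to
\begin{equation}\label{eq:wishart}
\prod_{i\le k}p_i^{\lambda/k-k}\prod_{i<j\le k}(p_i-p_j)^2,\qquad p_1>\dots>p_k>0.
\end{equation}
Thus, when $\lambda\le n(n-1)$, the cheapest way to keep the ranking is to make its lower end vanishingly rare. About $\sqrt\lambda$ types remain, however large $n$ is, and their frequencies are distributed like the spectrum of a random density matrix. After the preparations of Section 2, we prove this in Section 3. There we allow any $\alpha$ and any number of ranked groups, provided the types within each group have the same equilibrium share.

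For independent particles, the link between non-collision and random matrices is classical and rests on the Karlin--McGregor determinant \cite{KM,Gr,KO}. The closest work we know is that of Gauti\'e, Bouchaud and Le Doussal \cite{GBL}. They relate the inverse Wishart ensemble to free fermions in a Morse potential, and they point out that this potential binds only finitely many of them. In our language, free particles in a Morse potential are independent logistic populations. The types in \eqref{eq:rep} are not independent, and no determinant of one-particle kernels is available. We use instead a positive supersolution, together with an analysis of the faces of the simplex.

\medskip
Section 4 turns to the relaxation of the unconditioned process. With $\alpha_*=\min_i\alpha_i$, we prove that its spectral gap satisfies
\begin{equation}\label{eq:gapintro}
\gap(\alpha)\ge\begin{cases}\dfrac{n\,\alpha_*^2}{4(n-1)},&\alpha_*\le \dfrac{2(n-1)}n,\\[3mm] \alpha_*-\dfrac{n-1}n,&\text{otherwise.}\end{cases}
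\end{equation}
Equality always holds in the first case. In the second case it holds if and only if the minimum of $\alpha$ is attained more than once. For $n=2$ the generator reduces to the solvable Rosen--Morse operator \cite{RM}, and the sharp constant for $n=2$, $\alpha_*\le1$ is also given by Heredia \cite{He}. For general $n$, writing $\Dir_\alpha$ in terms of independent gamma variables and tensorizing gives \eqref{eq:gapintro} with $1$ in place of $(n-1)/n$, which is never sharp. The sharp inequality of \cite{FMW} concerns a different diffusion, of Wright--Fisher type. As a by-product, we find that the Wasserstein rate $e^{-|\alpha|t}$ stated in \cite[Prop.~20]{Le} is too fast, and we identify the correct exponent.

\section{The cross-entropy diffusion in log-ratio coordinates}

Let $H=\{x\in\R^n:\sum_ix_i=0\}$, let $\Pi$ be the orthogonal projection onto $H$, and let $\epsilon_1,\dots,\epsilon_n$ be the standard basis. Write $g(p)$ for the geometric mean of $p\in\Delta$. The map $\clr(p)=(\ln(p_i/g(p)))_i$ is an isometry from the Aitchison simplex onto $H$, with inverse $\sfm_i(x)=e^{x_i}/\sum_je^{x_j}$. We identify $p$ with $x=\clr(p)$ and write $dx$ for Lebesgue measure on $H$. Functions on $H$ are extended to $\R^n$ so as to be constant along $\one$. In particular $\nabla f\in H$.

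In these coordinates $Y$ has the generator
\[
Lf=\sum_i\partial_i^2f+(\alpha-\lambda p)\cdot\nabla f .
\]
The measure $\mu=\Dir_\alpha$ has a density $\rho\propto\prod_ip_i^{\alpha_i}$ with respect to $dx$. Since $\nabla\ln p_i=\epsilon_i-p$, we have $\nabla\ln\rho=\alpha-\lambda p$. Hence $\mu$ is reversible, and
\begin{equation}\label{eq:ibp}
\mu(\partial_if)=-\mu\big((\alpha_i-\lambda p_i)f\big),\qquad f\in C_c^\infty(H).
\end{equation}
The substitution $\varphi=f\sqrt\rho$ turns $-L$ into the Schr\"odinger operator $-\sum_i\partial_i^2+U$, whose quadratic form and potential are
\begin{equation}\label{eq:Q}
Q(\varphi)=\int\big(\|\nabla\varphi\|^2+U\varphi^2\big)dx,\qquad U(p)=\frac14\|\alpha-\lambda p\|^2-\frac\lambda2\big(1-\|p\|^2\big).
\end{equation}
The potential is a polynomial in $p$, so it is bounded and Lipschitz on the closed simplex $\bar\Delta$.

Our explicit formulas come from the Aitchison inverse of $p$, normalized to have product one:
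\[
h_i=e^{-x_i}=\frac{g(p)}{p_i},\qquad i=1,\dots,n.
\]
For functions of $h$ we use the operators $E_i=h_i\,\partial/\partial h_i$ and $\partial_{\one}=\sum_i\partial/\partial h_i$.

\begin{lem}\label{lem:h}
Let $F$ be smooth on an open subset of $\R^n_{>0}$. Then, where $F(h)$ is defined,
\[
L[F(h)]=\sum_iE_i^2F-\frac1n\Big(\sum_iE_i\Big)^2F-\sum_i\alpha_iE_iF+\lambda g(p)\,\partial_{\one}F .
\]
\end{lem}

\begin{proof}
The gradient of $x\mapsto F(e^{-\Pi x})$ is $-\Pi(E_iF)_i$, and its Laplacian is $\sum_{i,j}\Pi_{ij}E_iE_jF$. Because $\alpha-\lambda p\in H$, the drift contributes $-\sum_i(\alpha_i-\lambda p_i)E_iF$. Finally, $p_ih_i=g(p)$ for every $i$.
\end{proof}

So the interaction between the types enters only through the derivative along $\one$. For example, if $\alpha_1=\alpha_2$, then
\begin{equation}\label{eq:pair}
-L(h_1-h_2)=\Big(\alpha_1-\frac{n-1}n\Big)(h_1-h_2).
\end{equation}

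\section{Populations that keep their ranking}

\begin{definition}[Ranking]
Fix a partition of $\{1,\dots,n\}$ into blocks, on each of which $\alpha$ is constant. Singletons are allowed. Write $i\prec j$ if $i<j$ and both lie in the same block, and set
\[
r_j=\#\{i:i\prec j\},\qquad C=\{p\in\Delta:p_i>p_j\text{ whenever }i\prec j\},\qquad \tau=\inf\{t:Y_t\notin C\}.
\]
\end{definition}

Both of our questions are answered by the quadratic program
\begin{equation}\label{eq:J}
\kappa=\min_{b\in\lambda\bar\Delta}J(b),\qquad J(b)=\frac14\|\alpha-b\|^2+r\cdot b .
\end{equation}
Its unique minimizer $\beta$ is characterized by the Lagrange conditions
\begin{equation}\label{eq:beta}
\beta_i=(\alpha_i+2s-2r_i)_+,\qquad\text{with $s\in\R$ such that }|\beta|=\lambda .
\end{equation}
We call $S=\{i:\beta_i>0\}$ the set of \emph{survivors}. For $\emptyset\ne K\subset\{1,\dots,n\}$, let $\Delta_K$ be the set of points of $\bar\Delta$ with support $K$. Let $C_K\subset\Delta_K$ be defined by $p_i>p_j$ for all $i\prec j$ in $K$. Let $\nu$ be the probability measure on $C_S$ whose density with respect to Euclidean volume on $\Delta_S$ is proportional to
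\begin{equation}\label{eq:nu}
\prod_{i\in S}p_i^{\beta_i-1}\prod_{i\prec j,\ i,j\in S}\Big(1-\frac{p_j}{p_i}\Big)^2 .
\end{equation}
If $S$ is a singleton, $\nu$ is a point mass. Finally, put $D(p)=\prod_{i\prec j}(h_j-h_i)$.

\begin{thm}[Cost and shape of a persistent ranking]\label{thm:main}
For every ranking as above and every initial state $p\in C$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\lim_{T\to\infty}T^{-1}\ln\mathbb P_p(\tau>T)=-\kappa$.
\item For every continuous $G\colon\bar\Delta\to\R$ and every $\delta>0$,
\[
\limsup_{T\to\infty}\frac1T\ln\mathbb P_p\Big(\Big|\frac1T\int_0^TG(Y_t)\,dt-\nu(G)\Big|>\delta\ \Big|\ \tau>T\Big)<0 .
\]
\item If $S\ne\{1,\dots,n\}$, then $e^{\kappa T}\mathbb P_p(\tau>T)\to0$. If $S=\{1,\dots,n\}$, then
\[
e^{\kappa T}\mathbb P_p(\tau>T)\to D(p)\,\frac{\int_CD\,d\mu}{\int_CD^2\,d\mu},
\]
and the law of $Y_T$ given $\tau>T$ converges in total variation to the probability measure on $C$ proportional to $D\,d\mu$.
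\end{enumerate}
\end{thm}

The word survivor is meant in the sense of (ii). No frequency reaches zero in finite time, but a type outside $S$ stays below any fixed level for all but a vanishing fraction of the time.

We approach the theorem through the form $Q$ on $H_0^1(C)$, regarding $C$ as an open convex cone in $H$. We first bound $Q$ from below and then locate its almost minimizers.

\subsection{A positive supersolution}

By Lemma \ref{lem:h}, $D$ is always a formal eigenfunction of $L$, but it need not lie in $L^2(\mu)$. We therefore lower the exponents in the Vandermonde determinant. The interlacing integral below is the familiar continuous version of the branching rule for Schur functions \cite{Ma}. What we need from it is the sign in (b).

\begin{lem}\label{lem:det}
Let $m\in\R^\ell$ satisfy $m_1=0$ and $0\le m_{j+1}-m_j\le1$ for all $j$. There is a smooth positive function $\Psi_m$ on $\{0<h_1<\dots<h_\ell\}$ with the following properties.
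\begin{enumerate}[label=(\alph*)]
\item $\sum_iE_i\Psi_m=|m|\Psi_m$ and $\sum_iE_i^2\Psi_m=\|m\|^2\Psi_m$.
\item $\partial_{\one}\Psi_m\le0$. This derivative vanishes identically if and only if $m=(0,1,\dots,\ell-1)$, in which case $\Psi_m$ is a multiple of $\prod_{i<j}(h_j-h_i)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\ell=1$ put $\Psi_m=1$. For $\ell>1$ and any $m$ with $m_1=0$, put $m'=(m_j-m_2)_{j=2}^{\ell}$ and
\[
\Psi_m(h)=\int_{h_1}^{h_2}dy_1\cdots\int_{h_{\ell-1}}^{h_\ell}dy_{\ell-1}\;(y_1\cdots y_{\ell-1})^{m_2-1}\,\Psi_{m'}(y).
\]
By induction, this is jointly smooth in $h\in\R^\ell_{>0}$ and $m$, and it is positive for strictly increasing $h$. If the $m_j$ are distinct, then
\[
\Psi_m(h)=\frac{\det(h_i^{m_j})_{i,j\le\ell}}{\prod_{i<j}(m_j-m_i)} .
\]
Indeed, by induction the integrand is $\det(y_i^{m_j-1})_{i<\ell,\,j\ge2}$ divided by $\prod_{2\le i<j}(m_j-m_i)$. Integrating row by row produces the entries $(h_{i+1}^{m_j}-h_i^{m_j})/m_j$. The formula follows because the first column of $(h_i^{m_j})$ consists of ones. Every monomial of the determinant satisfies (a), so (a) holds for all $m$ by continuity.

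Replacing $h$ by $h+a\one$ with $a\ge0$ amounts to replacing $y$ by $y+a\one$ in the integrand. The first factor is non-increasing in $a$ because $m_2\le1$, and the second is non-increasing by induction. If some increment of $m$ is smaller than one, the same induction shows that one of the two factors is strictly decreasing. If all increments equal one, we have the Vandermonde determinant, which is translation invariant.
\end{proof}

\begin{prop}\label{prop:hardy}
We have $Q(\varphi)\ge\kappa\int\varphi^2dx$ for all $\varphi\in H^1_0(C)$. Equality holds for some $\varphi\ne0$ if and only if $S=\{1,\dots,n\}$. In that case the extremals are the multiples of $D\sqrt\rho$, and a normalized extremal satisfies $\varphi^2dx=\nu$.
\end{prop}

\begin{proof}
In \eqref{eq:beta} we have $s\ge0$, since otherwise $\beta_i<\alpha_i$ for every $i$. Define
\[
m_i=\min\{r_i,\ s+\alpha_i/2\}.
\]
Then $\beta=\alpha+2s\one-2m$. Summing the coordinates gives $|m|=ns$, and hence $\beta=\alpha-2\Pi m$. Since $m_i=r_i$ whenever $\beta_i>0$,
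\[
\kappa=\|\Pi m\|^2+m\cdot\beta=\alpha\cdot m-\|\Pi m\|^2 .
\]
The restriction of $m$ to each block satisfies the hypothesis of Lemma \ref{lem:det}. Let $\Psi$ be the product of the corresponding functions. As $\alpha$ is constant on blocks, $\sum_i\alpha_iE_i\Psi=(\alpha\cdot m)\Psi$. Lemma \ref{lem:h} now gives, on $C$,
\[
-L\Psi=(\kappa+W)\Psi,\qquad W=-\lambda g(p)\,\partial_{\one}\ln\Psi\ge0 .
\]
Put $\Phi=\Psi\sqrt\rho$. For $\varphi\in C_c^\infty(C)$, integration by parts yields the ground state representation
\begin{equation}\label{eq:gsr}
Q(\varphi)-\kappa\int\varphi^2dx=\int W\varphi^2dx+\int\Phi^2\|\nabla(\varphi/\Phi)\|^2dx .
\end{equation}
By density and Fatou's lemma, \eqref{eq:gsr} holds with ``$\ge$'' on $H_0^1(C)$. This proves the inequality.

Suppose that equality holds for some $\varphi\neq0$. Then $\varphi$ is a multiple of $\Phi$ and $W=0$ on $C$. By homogeneity and Lemma \ref{lem:det}(b), this forces $m=r$ and $\Psi\propto D$. We have $D=\prod_ih_i^{r_i}\prod_{i\prec j}(1-p_j/p_i)$, and $|r|=ns$ gives $\prod_ih_i^{r_i}=\prod_ip_i^{s-r_i}$. Therefore
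\begin{equation}\label{eq:Phi}
\Phi^2\propto\prod_ip_i^{\beta_i}\prod_{i\prec j}\Big(1-\frac{p_j}{p_i}\Big)^2 .
\end{equation}
Assume that $S\ne\{1,\dots,n\}$, and consider the nonzero vector
\begin{equation}\label{eq:z}
z_S=-\Pi\sum_{j\notin S}j\,\epsilon_j .
\end{equation}
By \eqref{eq:beta}, $i\prec j\in S$ implies $i\in S$. So along $x+Rz_S$ the ratios $p_j/p_i$ with $i\prec j$ do not increase with $R$, while the $p_i$ with $i\in S$ increase. Thus $C+Rz_S\subset C$ for $R\ge0$, and \eqref{eq:Phi} is non-decreasing in the direction $z_S$. This contradicts $\Phi\in L^2(C)$.

Conversely, let $S=\{1,\dots,n\}$. Then $m=r$ and $W=0$. Expanding the determinants shows that $\Phi$ is a linear combination of the functions $\prod_ip_i^{\beta_{\sigma(i)}/2}$, where $\sigma$ runs through the block-preserving permutations. These functions lie in $H^1(H)$ and vanish at infinity, because all $\beta_i$ are positive. As $\Phi$ vanishes on $\partial C$, it belongs to $H_0^1(C)$, and the eigenvalue equation shows that it is an extremal. Finally, $dx$ is proportional to $dp/\prod_ip_i$, so \eqref{eq:Phi} gives \eqref{eq:nu}.
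\end{proof}

\subsection{Escape to a face of the simplex}

Call a nonempty set $K$ \emph{admissible} if $i\prec j\in K$ implies $i\in K$. The set $S$ is admissible, and the closure of $C$ in $\bar\Delta$ meets $\Delta_K$ only for admissible $K$.

We identify $\Delta_K$ with $H_K=\{x\in H:x_i=0\text{ for }i\notin K\}$ by its own log-ratio transform. The orthogonal projection $H\to H_K$ then becomes the map $\pi_K$ that deletes the types outside $K$ and renormalizes. Define $Q_K$ on $H_0^1(C_K)$ as in \eqref{eq:Q}, integrating over $H_K$ and evaluating $U$ on $\Delta_K$. If $K$ is a singleton, $H_K$ is a point of mass one. We write $\tilde Q$ and $\tilde Q_K$ for the forms with $U-\kappa$ in place of $U$.

\begin{lem}\label{lem:face}
Let $K$ be admissible. Then $\tilde Q_K\ge0$. The equation $\tilde Q_K(\psi)=0$ has a nonzero solution if and only if $K=S$, and then $\psi^2dy$ is a multiple of $\nu$.
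\end{lem}

\begin{proof}
Put $\alpha^K_i=\alpha_i+(\#K)^{-1}\sum_{j\notin K}\alpha_j$ for $i\in K$, and $\alpha^K_i=0$ otherwise. For $b\in\lambda\bar\Delta_K$,
\[
\|\alpha-b\|^2=\|\alpha-\alpha^K\|^2+\|\alpha^K-b\|^2 .
\]
Consider the model with types $K$, parameter $\alpha^K$ and the induced partition. By admissibility, its ranks are the $r_i$ with $i\in K$. So its functions $U$ and $J$ differ from the restrictions of ours by one and the same constant. Proposition \ref{prop:hardy}, which is trivial for a single type, therefore gives
\[
Q_K(\psi)\ge\kappa_K\int\psi^2dy,\qquad\kappa_K=\min_{\lambda\bar\Delta_K}J\ge\kappa .
\]
Since $\beta$ is the only minimizer of $J$, we have $\kappa_K=\kappa$ exactly when $S\subset K$. In that case $\beta$ is also the minimizer for the smaller model, and the equality statement of Proposition \ref{prop:hardy} completes the proof.
\end{proof}

The next proof uses the localization technique of many-body Schr\"odinger theory \cite[Ch.~3]{CFKS}, with the faces of the simplex in the role of cluster decompositions.

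\begin{prop}\label{prop:min}
The infimum of $Q(\varphi)$ over $\varphi\in C_c^\infty(C)$ with $\int\varphi^2dx=1$ equals $\kappa$. For every minimizing sequence $(\varphi_l)$, the measures $\varphi_l^2dx$ converge weakly on $\bar\Delta$ to $\nu$.
\end{prop}

\begin{proof}
If all types survive, the first claim follows from Proposition \ref{prop:hardy}. Otherwise fix $\varepsilon>0$. By Lemma \ref{lem:face} there is a normalized $\psi\in C_c^\infty(C_S)$ with $\tilde Q_S(\psi)<\varepsilon$. Let $H_S^\perp$ be the orthogonal complement of $H_S$ in $H$, and choose a normalized $\zeta\in C_c^\infty(H_S^\perp)$ with $\int\|\nabla\zeta\|^2<\varepsilon$. The vector \eqref{eq:z} lies in $H_S^\perp$, and we put
\[
\varphi(y+z)=\psi(y)\,\zeta(z-Rz_S),\qquad y\in H_S,\ z\in H_S^\perp .
\]
For large $R$ this function is supported in $C$. On its support, $p-\pi_Sp\to0$ uniformly as $R\to\infty$. Hence $\tilde Q(\varphi)<2\varepsilon$ for large $R$, which proves the first claim.

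Now let $(\varphi_l)$ be minimizing. Since $\bar\Delta$ is compact, we may assume that $\varphi_l^2dx$ converges weakly to a probability measure $\nu'$, and we must show that $\nu'=\nu$. Fix an admissible $K$. Take a smooth $\eta\colon[0,\infty]\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$, and define
\[
\chi_R(p)=\prod_{i\in K}\eta\Big(\frac{-\ln p_i}R\Big)\prod_{i\notin K}\Big(1-\eta\Big(\frac{-\ln p_i}R\Big)\Big).
\]
This function is continuous on $\bar\Delta$ and converges pointwise to the indicator of $\Delta_K$ as $R\to\infty$. Its gradient on $H$ is $O(1/R)$, because $\nabla\ln p_i$ is bounded. On its support, $p_i\ge e^{-2R}$ for $i\in K$ and $p_i\le e^{-R}$ for $i\notin K$. In particular $U(p)-U(\pi_Kp)=O(e^{-R})$ there.

The sequence $(\varphi_l)$ is bounded in $H^1$, and
\[
\tilde Q(\chi_R\varphi_l)=\tilde Q(\varphi_l,\chi_R^2\varphi_l)+\int\|\nabla\chi_R\|^2\varphi_l^2\,dx .
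\]
The first term on the right tends to zero, by the Cauchy--Schwarz inequality for the nonnegative form $\tilde Q$. The second is $O(R^{-2})$. Next we integrate out the remaining directions:
\[
\psi_{l,R}(y)=\Big(\int_{H_K^\perp}(\chi_R\varphi_l)^2(y+z)\,dz\Big)^{1/2},\qquad y\in H_K .
\]
This function is Lipschitz and compactly supported in $C_K$, within a ball that depends only on $R$. By Cauchy--Schwarz, $\int\|\nabla\psi_{l,R}\|^2dy\le\int\|\nabla(\chi_R\varphi_l)\|^2dx$. Consequently
\[
\limsup_{l\to\infty}\tilde Q_K(\psi_{l,R})=O(R^{-2}).
\]
By Rellich's theorem, a subsequence converges weakly in $H_0^1(C_K)$ and strongly in $L^2$ to some $\psi_R\ge0$ with $\tilde Q_K(\psi_R)=O(R^{-2})$. If $G$ is continuous on $\bar\Delta_K$, then $\chi_R^2\,G\circ\pi_K$ is continuous on $\bar\Delta$. It follows that
\[
\psi_R^2\,dy=(\pi_K)_\#(\chi_R^2\nu').
\]
As $R\to\infty$, the right side converges in total variation to the restriction $\nu'|_{\Delta_K}$, by dominated convergence. Since $(\psi_R-\psi_{R'})^2\le|\psi_R^2-\psi_{R'}^2|$, the functions $\psi_R$ converge in $L^2$ to some $\psi$ with $\psi^2dy=\nu'|_{\Delta_K}$. They are also bounded in $H_0^1(C_K)$. Hence $\psi\in H_0^1(C_K)$ and $\tilde Q_K(\psi)\le0$.

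By Lemma \ref{lem:face}, $\nu'|_{\Delta_K}$ vanishes for $K\ne S$ and is a multiple of $\nu$ for $K=S$. As $\nu'$ is a probability measure carried by the admissible faces, $\nu'=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $G\in C(\bar\Delta)$, let $\mathcal H_G$ be the self-adjoint operator on $L^2(C,dx)$ with form $Q(\varphi)-\int G\varphi^2dx$ on $H_0^1(C)$. Let $\kappa(G)$ be the bottom of its spectrum and $k_T^G$ the kernel of $e^{-T\mathcal H_G}$. By Proposition \ref{prop:min}, $\kappa(0)=\kappa$. With $x=\clr(p)$, the Girsanov and Feynman--Kac formulas give, for bounded measurable $f$,
\begin{equation}\label{eq:FK}
\mathbb E_p\Big[e^{\int_0^TG(Y_t)dt}f(Y_T);\ \tau>T\Big]=\frac1{\sqrt{\rho(x)}}\int_Ck_T^G(x,y)f(y)\sqrt{\rho(y)}\,dy .
\end{equation}
Since $U-G$ is bounded, $k_1^G$ lies between two positive multiples of the Dirichlet heat kernel of $C$ at time one. Thus $k_1^G(x,\cdot)$ is square integrable and bounded away from zero on compact subsets of $C$. For $f=1$, the integral in \eqref{eq:FK} equals $\langle k_1^G(x,\cdot),e^{-(T-1)\mathcal H_G}\sqrt\rho\rangle$, and so
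\begin{equation}\label{eq:upper}
\mathbb E_p\Big[e^{\int_0^TG(Y_t)dt};\ \tau>T\Big]=O\big(e^{-\kappa(G)T}\big).
\end{equation}

(i) The upper bound is \eqref{eq:upper} with $G=0$. For the lower bound, let $\varphi\in C_c^\infty(C)$ be normalized. Both $k_1^0(x,\cdot)$ and $\sqrt\rho$ dominate a positive multiple of $|\varphi|$. Positivity of the kernel and Jensen's inequality for the spectral measure give a constant $c>0$ with
\[
\mathbb P_p(\tau>T)\ge c\,\langle\varphi,e^{-(T-1)\mathcal H_0}\varphi\rangle\ge c\,e^{-(T-1)Q(\varphi)} .
\]
By Proposition \ref{prop:min}, $Q(\varphi)$ can be taken arbitrarily close to $\kappa$.

(ii) For $\varepsilon>0$ choose a normalized $\varphi_\varepsilon\in C_c^\infty(C)$ with
\[
Q(\varphi_\varepsilon)-\varepsilon\int G\varphi_\varepsilon^2\,dx\le\kappa(\varepsilon G)+\varepsilon^2 .
\]
As $\varepsilon\downarrow0$ we have $Q(\varphi_\varepsilon)\to\kappa$, so $\int G\varphi_\varepsilon^2dx\to\nu(G)$ by Proposition \ref{prop:min}. Since $Q(\varphi_\varepsilon)\ge\kappa$, we can fix $\varepsilon>0$ with $\kappa(\varepsilon G)\ge\kappa-\varepsilon\nu(G)-\varepsilon\delta/2$. Chebyshev's inequality and \eqref{eq:upper} then yield
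\[
\mathbb P_p\Big(\frac1T\int_0^TG(Y_t)\,dt>\nu(G)+\delta,\ \tau>T\Big)=O\big(e^{-(\kappa+\varepsilon\delta/2)T}\big).
\]
Divide by $\mathbb P_p(\tau>T)$, use (i), and repeat the argument for $-G$.

(iii) By the spectral theorem, $e^{-T(\mathcal H_0-\kappa)}$ converges strongly to the projection onto $\ker(\mathcal H_0-\kappa)$. Proposition \ref{prop:hardy} describes this kernel. Applying the convergence to $k_1^0(x,\cdot)$, we see that $e^{\kappa T}k_T^0(x,\cdot)$ converges in $L^2$. The limit is zero if $S\neq\{1,\dots,n\}$. Otherwise it is $\Phi(x)\Phi/\int_C\Phi^2$ with $\Phi=D\sqrt\rho$. Multiplication by $\sqrt\rho$ turns this into convergence in $L^1$, and \eqref{eq:FK} gives all the assertions.
\end{proof}

\subsection{The symmetric game and random density matrices}

\begin{cor}\label{cor:sym}
Let $A=-\lambda\id$, let all types form one block, and let $k\le n$ be the largest integer with $k(k-1)<\lambda$. Then $S=\{1,\dots,k\}$, the rate $\kappa$ is given by \eqref{eq:kappasym}, and $\nu$ has density proportional to \eqref{eq:wishart}. If $\lambda>n(n-1)$, the limit law of $Y_T$ given $\tau>T$ has density on $C$ proportional to
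\begin{equation}\label{eq:real}
\prod_ip_i^{\lambda/n-(n+1)/2}\prod_{i<j}(p_i-p_j).
\end{equation}
\end{cor}

\begin{proof}
Here $\alpha_i=\lambda/n$ and $r_i=i-1$. Among $i\le n$, the number $\lambda/k+k+1-2i$ is positive exactly for $i\le k$, and these $k$ values sum to $\lambda$. By \eqref{eq:beta}, they are the nonzero entries of $\beta$. Hence
\[
\|\alpha-\beta\|^2=\lambda^2\Big(\frac1k-\frac1n\Big)+\frac{k(k^2-1)}3,\qquad r\cdot\beta=\frac{\lambda(k-1)}2-\frac{k(k^2-1)}6,
\]
which gives \eqref{eq:kappasym}. Clearing the denominators in \eqref{eq:nu} leaves $p_i$ with the exponent $\beta_i-1-2(k-i)=\lambda/k-k$. Finally, $D=\prod_ip_i^{-(n-1)/2}\prod_{i<j}(p_i-p_j)$ gives \eqref{eq:real}.
\end{proof}

\begin{exa}
For three types the rate is
\[
\kappa=\frac{\lambda^2}6\quad(\lambda\le2),\qquad\kappa=\frac{\lambda^2}{24}+\frac{\lambda-1}2\quad(2<\lambda\le6),\qquad\kappa=\lambda-2\quad(\lambda>6),
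\]
with one, two and three survivors respectively.
\end{exa}

\begin{remark}
Suppose that $N=\lambda/k$ is an integer, and let $Z$ be a $k\times N$ matrix of independent standard complex Gaussians. Then \eqref{eq:wishart} is the law of the ordered eigenvalues of the density matrix $ZZ^*/\operatorname{tr}(ZZ^*)$ \cite{ZS}. If $k=n$, the diagonal of the same matrix has law $\Dir_\alpha$. So over long times the free population samples the diagonal of a random density matrix, while the population that keeps its ranking samples the spectrum. The terminal law \eqref{eq:real} is the corresponding real ensemble with $2N$ columns.
\end{remark}

\section{The rate of relaxation to equilibrium}

We now drop the conditioning and let $\alpha\in\R^n_{>0}$ be arbitrary. The operator $L$ is essentially self-adjoint on $C_c^\infty(H)$ in $L^2(\mu)$. Its spectral gap is
\[
\gap(\alpha)=\inf\frac{\mu(\|\nabla f\|^2)}{\Var_\mu(f)},
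\]
where $f$ ranges over the nonconstant elements of $H^1(\mu)$, or equivalently of $C_c^\infty(H)$. Set
\[
c_n=\frac{n-1}n,\qquad\gamma_n(a)=\max_{0<\theta\le1}\big(\theta a-c_n\theta^2\big).
\]
Thus $\gamma_n(\alpha_*)$ is the right side of \eqref{eq:gapintro}. For a single ranked pair with common parameter $a$, the program \eqref{eq:J} gives $\kappa=\gamma_n(a)$. The next theorem says that the same expression, evaluated at the rarest type, controls all observables, whether or not that type has a twin.

\begin{thm}[Poincar\'e inequality on the Aitchison simplex]\label{thm:gap}
For every $n\ge2$ and $\alpha\in\R^n_{>0}$,
\[
\gamma_n(\alpha_*)\le\gap(\alpha)\le\frac n{n-1}\,\gamma_n(\alpha_*).
\]
The first inequality is an equality if and only if $\alpha_*\le2c_n$ or $\alpha_i=\alpha_*$ for at least two indices $i$.
\end{thm}

For example, the optimal Poincar\'e constant of the uniform distribution in the Aitchison geometry is $4(n-1)/n$. Outside the stated cases of equality we do not determine the exact value of the gap.

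The Hessian $\lambda(\diag(p)-p\otimes p)$ of the cross-entropy degenerates at the boundary, so a pointwise curvature bound gives nothing. We use the integrated criterion \cite[Prop.~4.8.3]{BGL}: if $\gamma>0$ and $\mu((Lf)^2)\ge\gamma\,\mu(\|\nabla f\|^2)$ for all $f\in C_c^\infty(H)$, then $\gap(\alpha)\ge\gamma$. Huguet \cite{Hu} obtained sharp constants for generalized Cauchy measures from this criterion. In our case, the square to be completed is chosen so that it vanishes on the eigenfunction \eqref{eq:pair}.

\begin{lem}\label{lem:bochner}
Let $\theta>0$ and $b>c_n\theta^2$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_i\big(\theta\alpha_i+(1-\theta)\lambda p_i\big)\xi_i^2\ge b\|\xi\|^2\qquad\text{for all }p\in\Delta,\ \xi\in\R^n\text{ with }p\cdot\xi=0 .
\end{equation}
Then $\gap(\alpha)\ge b-c_n\theta^2$.
\end{lem}

\begin{proof}
For $f\in C_c^\infty(H)$ put
\[
w=\nabla f,\qquad\bar w=p\cdot w,\qquad\xi=w-\bar w\one,\qquad M=\nabla^2f,\qquad\Xi=\Pi\diag(\xi)\Pi .
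\]
Then $p\cdot\xi=0$, $\sum_i\xi_i=-n\bar w$ and $\|\xi\|^2=\|w\|^2+n\bar w^2$. With Hilbert--Schmidt norms, Bochner's formula reads
\begin{equation}\label{eq:b1}
\mu\big((Lf)^2\big)=\mu\big(\|M\|^2\big)+\lambda\,\mu\Big(\sum_ip_i\xi_i^2\Big).
\end{equation}
A direct computation gives
\begin{equation}\label{eq:b2}
\|\Xi\|^2=\sum_{i,j}\Pi_{ij}^2\xi_i\xi_j=\Big(1-\frac2n\Big)\|\xi\|^2+\bar w^2=c_n\|\xi\|^2-\frac1n\|w\|^2 .
\end{equation}
Since $M=\Pi M\Pi$, we also have
\[
2\langle M,\Xi\rangle=2\sum_i\xi_i\partial_iw_i=\sum_i\partial_i(w_i^2)-2\bar w\,Lf+2\bar w\sum_i(\alpha_i-\lambda p_i)w_i .
\]
Integrating with \eqref{eq:ibp} and using $\sum_i(\alpha_i-\lambda p_i)=0$, we obtain
\begin{equation}\label{eq:b3}
2\mu\big(\langle M,\Xi\rangle\big)=-\mu\Big(\sum_i(\alpha_i-\lambda p_i)\xi_i^2\Big)-2\mu(\bar w\,Lf).
\end{equation}
Together, \eqref{eq:b1}--\eqref{eq:b3} give the identity
\begin{align*}
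\mu\big((Lf)^2\big)={}&\mu\big(\|M+\theta\Xi\|^2\big)+\mu\Big(\sum_i\big(\theta\alpha_i+(1-\theta)\lambda p_i-c_n\theta^2\big)\xi_i^2\Big)\\
&+2\theta\,\mu(\bar w\,Lf)+\frac{\theta^2}n\,\mu\big(\|w\|^2\big).
\end{align*}
Set $\gamma=b-c_n\theta^2$. By \eqref{eq:hyp}, the second term on the right is at least $\gamma\,\mu(\|w\|^2+n\bar w^2)$. Moreover $n\gamma\bar w^2+2\theta\bar w\,Lf\ge-\theta^2(Lf)^2/(n\gamma)$. Hence
\[
\Big(1+\frac{\theta^2}{n\gamma}\Big)\mu\big((Lf)^2\big)\ge\gamma\Big(1+\frac{\theta^2}{n\gamma}\Big)\mu\big(\|w\|^2\big),
\]
and the integrated criterion applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For $\theta\le1$, condition \eqref{eq:hyp} holds with $b=\theta\alpha_*$. Optimizing over $\theta$ gives the lower bound.

For the upper bounds let $\alpha_1=\alpha_*$. Realize $p\sim\Dir_\alpha$ by normalizing independent gamma variables $G_i$ with shapes $\alpha_i$. For $0<2c_n\theta<\alpha_1$, the function
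\[
f=h_1^\theta=G_1^{-c_n\theta}\prod_{j>1}G_j^{\theta/n}
\]
lies in $H^1(\mu)$ and satisfies $\|\nabla f\|^2=c_n\theta^2f^2$. By independence, and by Jensen's inequality for the factors with $j>1$,
\[
\gap(\alpha)\le c_n\theta^2\Big(1-\frac{\mu(f)^2}{\mu(f^2)}\Big)^{-1}\le c_n\theta^2\Big(1-\frac{\Gamma(\alpha_1-c_n\theta)^2}{\Gamma(\alpha_1)\Gamma(\alpha_1-2c_n\theta)}\Big)^{-1}.
\]
Letting $2c_n\theta\uparrow\alpha_1$ gives $\gap(\alpha)\le\alpha_1^2/(4c_n)$. This proves equality in the lower bound when $\alpha_1\le2c_n$. If $\alpha_1>2$, the choice $c_n\theta=1$ gives $\gap(\alpha)\le(\alpha_1-1)/c_n$. So in every case
\[
c_n\gap(\alpha)\le\max_{0<\theta\le1}(\theta\alpha_1-\theta^2)\le\gamma_n(\alpha_1).
\]

It remains to decide equality when $\alpha_1>2c_n$. If $\alpha_2=\alpha_1$, then $h_1-h_2\in L^2(\mu)$, and \eqref{eq:pair} shows that $\gamma_n(\alpha_1)=\alpha_1-c_n$ is an eigenvalue of $-L$.

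Suppose instead that $\alpha_j>\alpha_1$ for all $j>1$. Fix $\varepsilon>0$ with $\lambda\varepsilon<\alpha_1-2c_n$. If $p\cdot\xi=0$, then $p_1\xi_1^2=-\xi_1\sum_{j>1}p_j\xi_j$, and therefore
\[
\sum_ip_i\xi_i^2\le\varepsilon\|\xi\|^2+\Big(1+\frac1{4\varepsilon}\Big)\sum_{j>1}\xi_j^2 .
\]
Take $\theta=1+\delta$, where $\delta>0$ satisfies $\delta\lambda(1+\frac1{4\varepsilon})\le\min_{j>1}(\alpha_j-\alpha_1)$. Then \eqref{eq:hyp} holds with $b=\theta\alpha_1-\delta\lambda\varepsilon$, and
\[
b-c_n\theta^2=\alpha_1-c_n+\delta(\alpha_1-2c_n-\lambda\varepsilon)-c_n\delta^2 .
\]
For small $\delta$ this exceeds $\gamma_n(\alpha_1)$, so by Lemma \ref{lem:bochner} the lower bound is strict.
\end{proof}

We close with the Wasserstein distances considered in \cite{Le}. Let $W_A$ and $W_\Delta$ be the quadratic Wasserstein distances for the Aitchison and the Euclidean metric on $\Delta$. Since $\sfm$ is $1$-Lipschitz, $W_\Delta\le W_A$. Write $\mu_t$ for the law of $Y_t$.

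\begin{cor}\label{cor:wass}
If $\mu_0$ has a density $f_0\in L^2(\mu)$, then
\[
W_\Delta(\mu_t,\mu)\le W_A(\mu_t,\mu)\le\Big(\frac{2\Var_\mu(f_0)}{\gap(\alpha)}\Big)^{1/2}e^{-\gap(\alpha)t}.
\]
For every $\gamma>\gap(\alpha)$ there is a $\mu_0$ with bounded density such that $e^{\gamma t}W_\Delta(\mu_t,\mu)\to\infty$.
\end{cor}

\begin{proof}
By \cite{Liu}, a Poincar\'e inequality with constant $C_P$ implies $W_2^2(f\mu,\mu)\le2C_P\Var_\mu(f)$ for every probability density $f$. Apply this on $H$ to the density $e^{tL}f_0$ of $\mu_t$, whose variance is at most $e^{-2\gap(\alpha)t}\Var_\mu(f_0)$.

For the second claim choose $f\in C_c^\infty(H)$ with $q=\mu(\|\nabla f\|^2)/\Var_\mu(f)<\gamma$. Put $\bar f=f-\mu(f)$ and $\mu_0=(1+\varepsilon\bar f)\mu$ for a small $\varepsilon>0$. By Jensen's inequality,
\[
\mu_t(f)-\mu(f)=\varepsilon\,\mu(\bar f\,e^{tL}\bar f)\ge\varepsilon\Var_\mu(f)\,e^{-qt}.
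\]
Since $f$ is Lipschitz for the Euclidean metric on $\Delta$, the left side is at most a constant times $W_\Delta(\mu_t,\mu)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:gap} gives $\gap(\alpha)<2\alpha_*\le|\alpha|$. Hence the estimate $W_\Delta(\mu_t,\mu)\le e^{-|\alpha|t}W_A(\mu_0,\mu)$ in \cite[Prop.~20]{Le} cannot hold for all $\mu_0$, whatever $\alpha$ is. Its derivation applies the integral form of Gronwall's inequality with a negative coefficient. The non-expansion in $W_A$ and the characterization \eqref{eq:A} do not depend on that step. Up to the factor $n/(n-1)$, the speed of relaxation is set by the smallest $\alpha_i$ alone.
\end{remark}

\end{document}
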